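# Sample Complexity of Scalar Identification with Arbitrary Regressors: Outliers versus Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed Sums (SPS) confidence regions have exact coverage for all independent symmetric noises, but the known bounds on their size need light tails and well-behaved regressors. Robust estimators dispense with light tails, but still restrict the regressors. We study one linear feature of the parameter in a regression of any dimension, with no assumption on the regressors. The noises are subgaussian, except for a random fraction $n^{-a}$ of symmetric outliers with unknown positions and arbitrary sizes. We construct an estimator that is as accurate, including the leading constant, as least squares on outlier-free data from which a vanishing fraction has been deleted at random. A lower bound of the same form holds for every estimator. Consequently, a rate is achievable under all polynomially rare outliers if and only if least squares achieves it under all polynomially rare deletions. Combining the estimator with scalar SPS gives exact confidence intervals whose size is bounded without moment, coherence or spreadness conditions.

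**Keywords:** randomized methods for identification, sample complexity, robust regression

## 1. Introduction

A finite-sample identification method should say how far its output can be trusted, and it should not waste data. The SPS method (Csáji et al., 2015) meets the first requirement for all independent noises that are symmetric about zero.

Szentpéteri and Csáji (2023) began the non-asymptotic study of the second requirement, for a scalar parameter and subgaussian noises. Their analysis rests on the fact that the endpoints of an SPS interval are least-squares (LS) estimates from random subsamples. It was extended to several parameters under excitation and coherence conditions (Szentpéteri and Csáji, 2025).

Heavy tails call for nonlinear estimators, and the guarantees we know for these restrict the regressors. They assume small leverages (Huber, 1973; Mammen, 1989), properties typical of random matrices (Lei et al., 2018), or a well-spread column space (d'Orsi et al., 2021). Chen and d'Orsi (2022) showed that some regressors allow no robust estimation at all, and left the status of other non-spread regressors open.

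This paper shows that, when outliers are sparse, the variance of LS on a random subsample governs the achievable accuracy for *every* regressor sequence. Coding theory has related comparisons between errors and erasures, for decoding a whole binary codeword (Hązła et al., 2021). Two difficulties are new here. The rest of the parameter may be unidentifiable, so the outliers cannot always be located. Moreover, the regular noise influences every decision about them, and these influences must not accumulate.

The contributions are the following.

1. An estimator that tolerates up to $n^{1-o(1)}$ outliers and attains the LS variance of a subsample containing $(1-o(1))n$ observations, for all regressors and all dimensions (Theorem 9).
2. A lower bound for all estimators, and the resulting characterization of achievable rates (Theorem 10, Corollary 11).
3. Exact SPS intervals with a size bound in the same generality (Corollary 13).

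The results are information-theoretic. The estimator is not efficiently computable, and the absolute constants are very large. The cited results for well-spread regressors allow more outliers and are not subsumed.

Section 2 gives the setting and the interval construction. Section 3 contains the results and their proofs. Section 4 presents two examples, and Section 5 concludes.

## 2. Sign-Perturbed Sums for a scalar feature

### 2.1 Problem setting and main assumptions

Consider the system
$$y_t=\varphi_t^\top\theta^*+w_t,\qquad t=1,\dots,n,$$
with deterministic regressors $\varphi_t\in\mathbb R^d$, the rows of a matrix $\Phi$. Random regressors that are independent of the noises are covered by conditioning. The dimension, rank and conditioning of $\Phi$ are arbitrary. The target is $\vartheta^*\doteq c^\top\theta^*$ for a given $c\ne0$.

Put $L\doteq\ln n$, fix $a\in[L^{-1/4},1]$, and let
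$$\eta\doteq n^{-a},\qquad \beta\doteq n^{-a^3/10^8},\qquad \Delta\doteq n^{a/1000}.$$
As $n\to\infty$, each of $1/\eta$, $1/\beta$ and $\Delta$ exceeds every power of $L$, uniformly in $a$. We assume:

**A1** *The noises $w_t$ are independent and symmetric about zero.*

**A2** *The law of $w_t$ is $(1-\eta)G_t+\eta H_t$, where $G_t$ is symmetric and subgaussian with variance proxy $\sigma^2$, and $H_t$ is an arbitrary symmetric law.*

The laws $G_t$ and $H_t$ are unknown. Smaller outlier fractions are included, since $H_t$ may contain a part of $G_t$. We write $O$ for the unobserved set of indices whose noise is drawn from $H_t$.

For an index set $I$, let
$$V(I)\doteq\min\{\|v\|^2:\ \Phi^\top v=c,\ \operatorname{supp}v\subseteq I\},\qquad \min\emptyset\doteq\infty .$$
This is the variance of the LS estimate of $\vartheta^*$ from the observations in $I$, under unit-variance noise. Let $I_\rho$ contain each index independently with probability $\rho$, and let $V_\rho$ be the smallest median of $V(I_\rho)$.

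### 2.2 The interval and its coverage

Section 3.4 constructs an estimator whose error is symmetric about zero under A1 alone. Running it on disjoint batches reduces the problem to identifying a constant in noise, where scalar SPS applies. Such batching goes back to Hartigan (1970); see also Kuchibhotla et al. (2024).

**Table 1. Pseudocode: Batch-SPS**

| Step | Operation |
|---|---|
| 1 | Choose integers $k\ge1$ and $m>q>0$, and let $p=1-q/m$. Assign the indices to $k$ batches, uniformly and independently. |
| 2 | For batch $j$, set $(\varphi_t,y_t)=0$ outside the batch and compute the estimate $\hat\vartheta_j$ of Table 2. Omit the batch if its $V_{1-\beta}$ is infinite. |
| 3 | With independent uniform signs $\alpha_{i,j}$, let $S_0(\vartheta)=\sum_j(\hat\vartheta_j-\vartheta)$ and $S_i(\vartheta)=\sum_j\alpha_{i,j}(\hat\vartheta_j-\vartheta)$ for $0<i<m$. |
| 4 | Return the set $\mathcal C_p$ of those $\vartheta$ for which $S_0^2(\vartheta)$ is among the $m-q$ smallest of the $S_i^2(\vartheta)$. Ties are broken by a uniform random permutation. |

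**Theorem 1** (Csáji et al., 2015). *If the errors $\hat\vartheta_j-\vartheta^*$ are independent and symmetric about zero, then $\mathbb P(\vartheta^*\in\mathcal C_p)=p$.*

Under A1 this applies conditionally on the batches, for every $n$. If all batches are omitted, the tie-breaking alone gives coverage $p$.

## 3. Sample complexity

Throughout, $n\ge n_0$ for a sufficiently large absolute constant $n_0$, and $V\doteq V_{1-\beta}<\infty$. Matrix norms are operator norms. We set
$$s\doteq\lceil20/a\rceil\le21L^{1/4},\quad \gamma\doteq L^{-5},\quad \delta\doteq\frac{\gamma^2}{16s},\quad \ell\doteq\Big\lceil\frac{3\ln(4n)}{\delta\beta}\Big\rceil,\quad\rho_0\doteq\frac\beta\ell .$$

The following published results are used.

- **(R1)** For independent, centered, symmetric $n\times n$ matrices with $\|Y_i\|\le1$ and $\|\sum\mathbb EY_i^2\|\le v$, we have $\mathbb P(\|\sum Y_i\|\ge t)\le2n\exp(-t^2/(2v+2t/3))$ (Tropp, 2015).
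- **(R2)** For independent positive semidefinite $N\times N$ matrices with $\|Y_i\|\le R$, we have $\mathbb E\|\sum Y_i\|\le2\|\sum\mathbb EY_i\|+R\ln N$ (Tropp, 2015).
- **(R3)** Let $\mathcal F$ be a family of index sets, closed under supersets, with $\mathbb P(I_\rho\in\mathcal F)<1/2$. Then there is a family $\mathcal E$ such that every member of $\mathcal F$ contains a member of $\mathcal E$, and $\sum_{E\in\mathcal E}(\rho/(C_0L))^{|E|}\le1/2$. Here $C_0$ is absolute. This is the Kahn–Kalai conjecture, proved by Park and Pham (2024).
- **(R4)** Under a density $e^{-\Psi}$ with $\nabla^2\Psi\succeq\lambda I$, we have $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2/\lambda$ and $\mathbb Ee^{F-\mathbb EF}\le e^{\operatorname{Lip}(F)^2/(2\lambda)}$ (Bakry et al., 2014).
- **(R5)** Let $\zeta$ be a vector of uniform signs, and let $\zeta^j$ be $\zeta$ with sign $j$ flipped. If $\sum_j(F(\zeta^j)-F(\zeta))^2\le v$ everywhere, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/v}$ (Boucheron et al., 2013, Theorem 5.3).

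The proof has three stages. We first damp the directions that random deletions would destroy anyway. We then show that, after this damping, the outliers split into small and nearly orthogonal groups. Finally, we subtract the outliers one scale at a time, and the symmetry of the noises makes the remaining errors cancel.

### 3.1 Normalizing the regressors

Let $\Pi_0$ be the orthogonal projection onto $\mathcal V\doteq\{v:\Phi^\top v\in\operatorname{span}(c)\}$. Define $x_0\in\mathcal V$ by $\Phi^\top v=\langle v,x_0\rangle c$ for $v\in\mathcal V$. Then
$$\Pi_0y=\vartheta^*x_0+\sum_tw_t\Pi_0e_t ,$$
where the $e_t$ are the standard basis vectors. The potential in the next proof is modeled on the normalizations of Tyler (1987) and Forster (2002).

**Lemma 2.** *There is a matrix $0\preceq A\preceq I$ with the following properties. Let $b_t\doteq A^{1/2}\Pi_0e_t$, and let $P_U$ be the orthogonal projection onto $F_U\doteq\operatorname{span}\{b_t:t\in U\}$. Then*
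$$\mathbb E P_{I_{\rho_0}}\preceq\delta I,\qquad \kappa^2\doteq\|A^{1/2}x_0\|^2\ge(1-\beta)/V .$$

*Proof.* Let $W=I_{\rho_0}$ and $Y_W=\sum_{t\in W}\Pi_0e_te_t^\top\Pi_0$. For $\mu>0$, minimize
$$\mathbb E\ln\det(\Sigma+\mu Y_W)-(1-\delta)\ln\det\Sigma\quad\text{over }\Sigma\succeq I .$$
The objective is at least $\delta\ln\det\Sigma$, so a minimizer exists. The gradient $\Gamma$ at the minimizer satisfies $\Gamma\succeq0$ and $\operatorname{tr}\Gamma(\Sigma-I)=0$, hence $\Gamma(\Sigma-I)=0$.

Put $A_\mu=\Sigma^{-1}$ and $M_W=I-(I+\mu A_\mu^{1/2}Y_WA_\mu^{1/2})^{-1}$, so that $0\preceq M_W\preceq I$. Since $\Sigma^{1/2}\Gamma\Sigma^{1/2}=\delta I-\mathbb EM_W$, we obtain
$$\mathbb EM_W\preceq\delta I,\qquad P\,\mathbb EM_W=\delta P,\tag{1}$$
where $P$ projects onto the range of $I-A_\mu$.

Take independent copies $W_1,\dots,W_\ell$ of $W$. By (R1), with probability greater than $1/2$,
$$\Big\|\frac1\ell\sum_iM_{W_i}-\mathbb EM_W\Big\|\le\delta\sqrt\beta .$$
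The union of the copies contains each index independently with probability at most $\beta$. So, with probability at least $1/2$, there is a $v$ vanishing on this union with $\Phi^\top v=c$ and $\|v\|^2\le V$. Fix an outcome where both events hold.

The vector $\tilde v=\Sigma^{1/2}v$ satisfies $M_{W_i}\tilde v=0$ for all $i$. Thus (1) gives $\|P\tilde v\|^2\le\beta\|\tilde v\|^2$, and
$$\|\tilde v\|^2-\|v\|^2=\tilde v^\top(I-A_\mu)\tilde v\le\beta\|\tilde v\|^2 .$$
As $\langle\tilde v,A_\mu^{1/2}x_0\rangle=1$, it follows that $\|A_\mu^{1/2}x_0\|^2\ge(1-\beta)/V$.

Let $A$ be a limit point of $A_\mu$ as $\mu\to\infty$. The last bound passes to the limit. For every fixed $\mu_0$, monotonicity in $\mu$ and (1) give
$$\mathbb E\big[I-(I+\mu_0A^{1/2}Y_WA^{1/2})^{-1}\big]\preceq\delta I .$$
Letting $\mu_0\to\infty$ completes the proof. $\square$

With the unit vector $x\doteq A^{1/2}x_0/\kappa$, the transformed data are
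$$z\doteq A^{1/2}\Pi_0y=\kappa\vartheta^*x+\sum_tw_tb_t,\qquad\sum_tb_tb_t^\top\preceq I .$$
Indices with $b_t=0$ are discarded from now on. We write $\Pi\doteq I-xx^\top$, so $\Pi z$ does not depend on $\theta^*$.

### 3.2 The geometry of sparse index sets

Given a graph on the indices, $N_j(U)$ is the set of indices within distance $j$ of $U$. Two sets are *separated* if they are disjoint and no edge joins them. The *components* of a set are those of its induced subgraph.

**Lemma 3.** *There is a graph on the indices such that:*

*(i) If $U$ and $U'$ are separated and have at most $2s$ elements each, then $\|P_UP_{U'}\|\le L^{-4}$.*

*(ii) Let $Q_t$ be the sum of $P_K$ over all connected sets $K$ that have at most $2s$ elements and meet $N_{4s+1}(t)$. Then $\operatorname{tr}Q_t\le\Delta$ and $\sum_tQ_t\preceq\Delta I$.*

*Proof.* Define *clusters* recursively. Singletons are clusters. The union of disjoint clusters $C,C'$ is a cluster if $\|P_CP_{C'}\|>\gamma$ and $|C\cup C'|\le2s$. Let $\chi=1/(32s)$. We first show that
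$$\Big\|\sum_C(\chi\rho_0)^{|C|}P_C\Big\|\le2\delta.\tag{2}$$

Suppose not. By continuity, there is a $\rho<\rho_0$ for which $\sum_C(\chi\rho)^{|C|}P_C$ has norm exactly $2\delta$. Let $h$ be a unit eigenvector for this eigenvalue. Taking the trace against $P_{C'}$ shows that, for every cluster $C'$,
$$\sum_{C:\,\|P_CP_{C'}\|>\gamma}(\chi\rho)^{|C|}\le\frac{2s\cdot2\delta}{\gamma^2}=\frac14 .$$

Fix a cluster $C$. Let $\tau_j$ be the sum of $\chi^{|C'|}\rho^{|C'\setminus C|}$ over the clusters $C'$ that meet $C$ and have at most $j$ elements. Such a $C'$ is a singleton, or a union of two smaller clusters of which both or exactly one meets $C$. Therefore
$$\tau_j\le\tfrac1{16}+\tau_{j-1}^2+\tfrac14\tau_{j-1},$$
and $\tau_j\le1/4$ by induction.

Now let $W=I_\rho$ and $\xi=\sum_{C\subseteq W}\chi^{|C|}P_Ch\in F_W$. Then $\mathbb E\xi=2\delta h$. Disjoint clusters contribute independently, and $2|\langle P_Ch,P_{C'}h\rangle|\le\|P_Ch\|^2+\|P_{C'}h\|^2$. Hence
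$$\mathbb E\|\xi-\mathbb E\xi\|^2\le\sum_{C\cap C'\ne\emptyset}\chi^{|C|+|C'|}\rho^{|C\cup C'|}\|P_Ch\|^2\le\frac{2\delta}4 .$$
Lemma 2 and the Cauchy–Schwarz inequality give
$$2\delta=\mathbb E\langle P_Wh,\xi\rangle\le\sqrt{\delta(4\delta^2+\delta/2)}<2\delta,$$
a contradiction. This proves (2). Since $\chi\rho_0\ge\beta^3$, it implies $\sum_CP_C\preceq\beta^{-6s}I$.

Join distinct $t,t'$ by an edge if there are clusters $C\ni t$ and $C'\ni t'$, possibly equal, with $\|P_CP_{C'}\|>\gamma$. Testing the last matrix inequality on $b_t$ shows that $t$ lies in at most $\beta^{-6s}$ clusters. Taking traces shows that each $C$ has at most $2s\beta^{-6s}/\gamma^2$ partners $C'$. So $|N_1(t)|\le D\doteq\beta^{-13s}$.

By repeated merging, any $U$ with $|U|\le2s$ can be partitioned into clusters with $\|P_CP_{C'}\|\le\gamma$ for all distinct parts. For $h=\sum h_C$ with $h_C\in F_C$, this gives $\sum\|h_C\|^2\le2\|h\|^2$. There are two consequences. First, $P_U\preceq2\sum P_C$, summed over the parts. Second, separated sets as in (i) satisfy $\|P_UP_{U'}\|\le4s\gamma\le L^{-4}$.

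An index lies in at most $D^{4s}$ connected sets of size at most $2s$, because each is traced by a walk of length at most $4s$. Hence
$$\operatorname{tr}Q_t\le2sD^{8s+1},\qquad \sum_tQ_t\preceq2sD^{4s+1}\cdot2D^{4s}\beta^{-6s}I .$$
Both constants are at most $D^{9s}=\beta^{-117s^2}\le\Delta$, as $s\le21/a$. $\square$

Part (i) has the following consequence. If $U_1,\dots,U_j$ are pairwise separated, $j\le s^2$, $|U_i|\le2s$ and $h_i\in F_{U_i}$, then
$$\sum_i\|h_i\|^2\le2\Big\|\sum_ih_i\Big\|^2.\tag{3}$$

Call $t$ and $t'$ *linked* if $\operatorname{tr}(Q_tQ_{t'})>\Delta^{-20}$. Each index is linked to at most $\Delta^{22}$ indices. If $N_{4s+1}(t)$ meets $N_{4s+1}(t')$, then $t$ and $t'$ are linked. The *islands* of a set are its connected parts under linking. In particular, every component lies within one island.

Let the columns of $X_t$ list orthonormal bases of the spaces $F_K$ that occur in $Q_t$. Thus $X_tX_t^\top=Q_t$, and $X_t$ has at most $\Delta$ columns. Write $X_U=(X_t)_{t\in U}$, so $\|X_U\|^2\le\Delta$.

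Let $Z$ be the block matrix with $Z_{tt'}=X_t^\top X_{t'}$ for unlinked pairs and $Z_{tt'}=0$ for linked pairs. We write $Z_{U,U'}$ for its submatrices. A set $U$ is *good* if:

- **(G1)** For every index $t$, the island of $t$ in $U\cup\{t\}$ has at most $s$ elements.
- **(G2)** For every index $t$, the sum $\pi_t(U)$ of $\operatorname{tr}(Q_tQ_{t'})$ over the $t'\in U$ not linked to $t$ is at most $\Delta^{-16}$. Also, $\|X_U^\top x\|\le\Delta^{-15}$.
- **(G3)** $\|Z_{U,U}\|\le\Delta^{-8}$.

Subsets of good sets are good. If $U$ is good and $B$ runs over its islands, then for every coefficient vector $u$,
$$\Big|\,\|X_Uu\|^2-\sum_B\|X_Bu_B\|^2\Big|\le2\Delta^{-8}\|u\|^2.\tag{4}$$
Indeed, the matrix of this quadratic form is $Z_{U,U}$ with its island-diagonal blocks removed.

**Lemma 4.** *There is a deterministic family $\mathcal T$ of index sets such that the union of any two members is good and $\mathbb P(O\notin\mathcal T)\le C_0L\eta^{1/4}$.*

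*Proof.* Let $\rho=\eta^{1/4}=\Delta^{-250}$ and $U=I_\rho$. We show that $U$ is good with probability greater than $1/2$.

Counting walks, (G1) fails with probability at most $n(\Delta^{44}\rho)^s\le n^{-3}$.

Applying (R2) to diagonal matrices gives
$$\mathbb E\max_t\pi_t(U)\le2\rho\Delta^2+L\Delta^{-20}\le2L\Delta^{-20}.$$
Also $\mathbb E\|X_U^\top x\|^2\le\rho\Delta$. By Markov's inequality, (G2) fails with probability $o(1)$.

For (G3) we use the decoupling argument for random submatrices (see Tropp, 2008). Removing the linked blocks from the full Gram matrix gives $\|Z\|\le\Delta+\Delta^{23}\le\Delta^{24}$. The diagonal blocks of $Z$ vanish. So, padding with zeros, $Z_{U,U}=4\,\mathbb E_WZ_{U\cap W,\,U\setminus W}$, where $W=I_{1/2}$ is independent of $U$.

Condition on $W$ and $U\cap W$, and apply (R2) to the block columns. Block column $t$ has squared norm at most $\pi_t(U\cap W)$. Therefore
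$$\mathbb E\|Z_{U\cap W,\,U\setminus W}\|^2\le2\rho\Delta^{48}+2L\Delta^{-20}\ln(n\Delta)\le5L^2\Delta^{-20}.$$
Thus $\mathbb E\|Z_{U,U}\|\le9L\Delta^{-10}$, and (G3) fails with probability $o(1)$.

Apply (R3) to the sets that are not good, and define
$$\mathcal T\doteq\{U:\ |U\cap E|<|E|/2\ \text{ for all }E\in\mathcal E\}.$$
A union of two members contains no $E\in\mathcal E$, so it is good. Finally,
$$\mathbb P(O\notin\mathcal T)\le\sum_{E\in\mathcal E}(2\sqrt\eta)^{|E|}\le C_0L\sqrt\eta/\rho.\qquad\square$$

### 3.3 Cancellation of weakly coupled errors

The next lemma is where symmetry enters. Its proof starts from the Gaussian linearization used for spin systems by Bauerschmidt and Bodineau (2019).

**Lemma 5.** *Let $\mu_1,\dots,\mu_N$ be finitely supported probability measures on Euclidean balls of radius $R$ centered at zero. Let $J$ be symmetric with $\|J\|\le1/(100R^2)$. Draw independent uniform signs $\zeta_j$. Given the signs, draw $u=(u_1,\dots,u_N)$ with probability proportional to*
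$$\exp(-u^\top Ju/2)\prod_j\mu_j(\zeta_ju_j).$$
*Then, for every fixed $h$ and every $\lambda>0$,*
$$\mathbb P\big(|\langle h,u\rangle|>\lambda R\|h\|\big)\le6e^{-\lambda^2/81}.$$

*Proof.* We may take $R=\|h\|=1$. Put $\Gamma=I/50-J$, so that $I/100\preceq\Gamma\preceq3I/100$. Then
$$e^{-u^\top Ju/2}=e^{-\|u\|^2/100}\,\mathbb E_{\xi\sim\mathcal N(0,\Gamma)}e^{\langle\xi,u\rangle}.$$
Let $\psi_j(\xi_j)=\ln\int e^{\langle\xi_j,v\rangle-\|v\|^2/100}\mu_j(dv)$. It satisfies $\|\nabla\psi_j\|\le1$ and $0\preceq\nabla^2\psi_j\preceq I$.

Given $\zeta$, we can therefore generate $u$ in two steps. First draw $\xi$ from the density proportional to
$$\exp\Big(-\tfrac12\xi^\top\Gamma^{-1}\xi+\sum_j\psi_j(\zeta_j\xi_j)\Big),$$
which satisfies (R4) with constant $32$. Then draw the $u_j$ independently from the corresponding tilted measures.

The conditional mean of $\langle h,u\rangle$ given $(\zeta,\xi)$ is
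$$F_\zeta(\xi)=\sum_j\langle h_j,\zeta_j\nabla\psi_j(\zeta_j\xi_j)\rangle,$$
which is $1$-Lipschitz in $\xi$. Let $M(\zeta)=\mathbb E_\zeta F_\zeta$. Since $M(-\zeta)=-M(\zeta)$, we have $\mathbb EM=0$.

Flipping $\zeta_j$ multiplies the density of $\xi$ by $D_j=e^{g_j}/\mathbb E_\zeta e^{g_j}$, where $g_j=\psi_j(-\zeta_j\xi_j)-\psi_j(\zeta_j\xi_j)$. The function $g_j$ is $2$-Lipschitz and depends only on $\xi_j$. By Jensen's inequality and (R4), $\mathbb E_\zeta D_j^2\le e^{1/4}\le2$. Hence, for all real $t_j$,
$$\operatorname{Var}_\zeta\Big(\sum_jt_jD_j\Big)\le\frac1{32}\sum_j4t_j^2\,\mathbb E_\zeta D_j^2\le\sum_jt_j^2 .$$
As $\operatorname{Var}_\zeta F_\zeta\le1$, it follows that $\sum_j\operatorname{Cov}_\zeta(F_\zeta,D_j)^2\le1$. Moreover,
$$|M(\zeta^j)-M(\zeta)|\le|\operatorname{Cov}_\zeta(F_\zeta,D_j)|+2\|h_j\| .$$
So (R5) applies to $M$ with $v=9$.

Now write $\langle h,u\rangle=(\langle h,u\rangle-F_\zeta)+(F_\zeta-M)+M$. By Hoeffding's inequality, (R4) and (R5), respectively, each term exceeds $\lambda/3$ in absolute value with probability at most $2e^{-\lambda^2/81}$. $\square$

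### 3.4 The estimator

We rescale the outputs so that $\sigma=1$. For every connected $K$ with $|K|\le s$, fix the lattice generated by an orthonormal basis of $F_K$.

A *fit* $\omega$ consists of a support whose components have at most $s$ elements, together with a lattice vector in $F_K$ for each component $K$. Let $f(\omega)$ be the sum of these vectors, and let $|\omega|$ be the size of the support. The *weight* of $\omega$ at temperature $T$ is
$$\exp\Big(-\frac{\|\Pi(z-f(\omega))\|^2}{2T}-L^3|\omega|\Big).\tag{5}$$
Weights of this form are familiar from sparse aggregation (Dalalyan and Tsybakov, 2008).

**Table 2. Pseudocode: the estimate $\hat\vartheta$**

| Step | Operation |
|---|---|
| 1 | Minimize $\lVert\Pi(z-\sum_{t\in U}u_tb_t)\rVert$ over $U\in\mathcal T$ and real $u_t$, breaking ties by a rule that depends only on $\Pi z$. Keep the components $K$ of $U$ with $\lVert\sum_{t\in K}u_tb_t\rVert>4n$, and round these vectors to their lattices. This is the initial fit $\hat\omega$. |
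| 2 | Let $T$ decrease through the values $4^j\Delta^{16}\le n^8$, $j\ge0$. For each $T$, perform steps 3–5. |
| 3 | Call an index *active* if it lies in $\operatorname{supp}\hat\omega$, or in a connected $K$ of size at most $s$ with $\lVert P_K\Pi(z-f(\hat\omega))\rVert\ge\sqrt T$. Let $\Omega$ be the $2s$-neighborhood of the active indices. |
| 4 | Call $\omega$ *admissible* if its support lies in $\Omega$ and, on each component of $\Omega$, its restriction $\omega'$ has at most $s$ indices and satisfies $\lVert f(\omega')-f(\hat\omega')\rVert\le L^3\sqrt T$. Here $\hat\omega'$ is the corresponding restriction of $\hat\omega$. |
| 5 | Replace $\hat\omega$ by an admissible fit drawn with probability proportional to (5). If there is none, keep $\hat\omega$. |
| 6 | Return $\hat\vartheta=\langle x,z-f(\hat\omega)\rangle/\kappa$. |

By (3), there are finitely many admissible fits. The fit depends on the data only through $\Pi z$, so $\hat\vartheta-\vartheta^*$ does not depend on $\theta^*$. We multiply both the input $y$ and the output of Table 2 by one independent uniform sign. This makes the error exactly symmetric under A1 and does not affect the analysis.

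For the rest of this subsection, assume that
$$O\in\mathcal T,\qquad |w_t|\le L\quad\text{for all }t\notin O.\tag{6}$$
Then $g\doteq\sum_{t\notin O}w_tb_t$ satisfies $\|g\|\le L\sqrt n\le n$.

From now on, $B$ denotes an island of $O$, and $N_{4s}(B)$ is its *region*. Regions of different islands are separated. By (G1), $|B|\le s$, and at most $s$ islands contain an index linked to a given $t$. We denote this relation by $B\sim t$.

For a fit supported in the regions, let $\omega_B$ be its restriction to the region of $B$. Put $r_B(\omega)\doteq\sum_{t\in B}w_tb_t-f(\omega_B)$, so that
$$\Pi(z-f(\omega))=\Pi\Big(g+\sum_Br_B(\omega)\Big).$$
A fit is *$T$-accurate* if:

- **(a)** Its support lies in $N_s(O)$, and $|\omega_B|\le s$ for all $B$.
- **(b)** $\|r_B(\omega)\|\le L^2\sqrt T$ for all $B$.
- **(c)** For all connected $K$ with $|K|\le s$ and all $t\in K$,
$$\Big\|P_K\Big(\Pi(z-f(\omega))-\sum_{B\sim t}r_B(\omega)\Big)\Big\|\le\sqrt T/10 .$$

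**Lemma 6.** *The initial fit is $T$-accurate for every $T\ge n^8$.*

*Proof.* Let $U$ and $u$ be chosen in step 1. The set $O\cup U$ is good. For each of its components $K$, put
$$h_K=\sum_{t\in K\cap O}w_tb_t-\sum_{t\in K\cap U}u_tb_t .$$
The true outliers compete in step 1, so $\|\Pi\sum_Kh_K\|\le2\|g\|\le2n$. On the other hand, (3), (4) and (G2) give
$$\Big\|\Pi\sum_Kh_K\Big\|^2\ge\big(\tfrac12-2\Delta^{-8}-\Delta^{-30}\big)\sum_K\|h_K\|^2 .$$
Hence $\|h_K\|\le4n$ for all $K$.

Every kept component of $U$ therefore lies in a component of $O\cup U$ that meets $O$. The components meeting a given $B$ lie in a single island of $O\cup U$, so together they have at most $s$ elements. This proves (a).

The vector $r_B$ is the sum of the corresponding $h_K$, at most $s$ discarded vectors, and the rounding errors. So $\|r_B\|\le8ns+s\le n^2$, which gives (b). The vector in (c) has norm at most $3n^3$, which gives (c). $\square$

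We next compare step 5 with an ideal distribution that knows $O$. Fix a temperature $T$ from step 2.

A *local fit* for $B$ is a fit in the region of $B$ that has at most $s^2$ indices and satisfies $r_B=\sqrt T\,X_Bu_B$ for some $\|u_B\|\le\Delta$. We always take the $u_B$ of least norm. Splitting a set into its components and using (3) gives the following fact:
$$\text{if }U\subseteq N_{4s}(B),\ |U|\le2s,\ h\in F_U,\text{ then }h=X_Bu\text{ for some }\|u\|\le2\|h\|.\tag{7}$$

Rounding the true outlier vector on each component of $B$ yields a local fit with $|B|$ indices and $\|r_B\|\le s$.

There are at most $(n+1)^{s^2}$ possible supports of a local fit. For a fixed support, two local fits differ by a vector of norm at most $2\sqrt T\Delta^{3/2}\le n^5$. By (3), each lattice coordinate then takes at most $n^6$ values. So $B$ has at most $e^{L^2}$ local fits.

The *cost* of a local fit is $\|r_B\|^2/(2T)+L^3|\omega_B|$. The local fit is *near-optimal* if its cost is within $L^3/2$ of the minimum.

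Let $\nu_T$ be the distribution proportional to (5) on the fits made of one local fit per island. Let $\mathcal G_T$ consist of those fits that are near-optimal on every island, satisfy (c), and satisfy
$$\Big|\Big\langle x,\sum_Br_B\Big\rangle\Big|\le L\Delta^{-14}\sqrt T.\tag{8}$$

**Lemma 7.** *Conditionally on $O$ and on the noise magnitudes, subject to (6), we have $\mathbb E\,\nu_T(\mathcal G_T^c)\le n^{-2}$.*

*Proof.* By symmetry, we may multiply the noises on each island by a uniform sign $\zeta_B$, and each noise outside $O$ by a uniform sign $\zeta_t$. We condition on everything except these independent signs.

Then $g=\sqrt T\,X'(\zeta_t)_{t\notin O}$ for a fixed matrix with $\|X'\|\le L\Delta^{-8}$. Let $u$ collect the vectors $u_B$ and the signs $\zeta_t$. By (4) and (G2),
$$\frac{\|\Pi(z-f(\omega))\|^2}{T}=\sum_B\frac{\|r_B\|^2}T+u^\top Ju,$$
where $J$ is fixed and
$$\|J\|\le2\Delta^{-8}+2\sqrt\Delta\,\|X'\|+\|X'\|^2+(\Delta^{-15}+\|X'\|)^2\le\Delta^{-7}.$$

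Flipping $\zeta_B$ and negating the local fit preserves its cost and negates $u_B$. Hence Lemma 5 applies with $R=\Delta$. For an island, $\mu_B$ is the law of $u_B$ under the weights $e^{-\text{cost}}$ when $\zeta_B=1$. For $t\notin O$, $\mu_t$ is the point mass at $1$. So, for every fixed $h$,
$$|\langle h,u\rangle|\le L\Delta\|h\|\quad\text{except with probability }6e^{-L^2/81}.$$
We apply this to at most $2n\Delta+1$ vectors.

- The vector $X_O^\top x$, padded with zeros, gives (8).
- For $t$ and $K$ as in (c), each orthonormal coordinate of the vector in (c) equals $\sqrt T\langle h,u\rangle$ for a fixed $h$ with $\|h\|\le\sqrt{\pi_t(O)}+2\|X'\|+\Delta^{-15}\le\Delta^{-7}$. This gives (c).
- The rows of $J$ give $\|(Ju)_B\|\le\Delta^{-5}$ for all $B$, since $u_B$ has at most $s\Delta$ coordinates.

Suppose that the last bound holds but $\omega_B$ is not near-optimal. Replacing $\omega_B$ by a fixed minimizer of the cost changes $u^\top Ju/2$ by at most $2\Delta^{-4}+2\Delta^{-5}\le1$. So it multiplies the weight by at least $e^{L^3/2-1}$. The replacement is at most $e^{L^2}$-to-one. Summing over $B$, such fits have probability at most $n\,e^{1+L^2-L^3/2}$. A union bound completes the proof. $\square$

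**Lemma 8.** *Every fit in $\mathcal G_T$ is $T$-accurate. If the current fit $\hat\omega$ is $4T$-accurate, then every admissible fit lies in the support of $\nu_T$, and every fit in $\mathcal G_T$ is admissible.*

*Proof.* *Accuracy.* Let $\omega\in\mathcal G_T$ and write $r=r_B(\omega)$. Comparison with the rounded true outliers shows that the cost of $\omega_B$ is below $L^3(|B|+1)$. This gives $|\omega_B|\le s$ and (b).

Let $K$ be a component of $\operatorname{supp}\omega_B$, with lattice vector $\xi$. We claim that
$$\|P_K(r+\xi)\|^2\ge\|r+\xi\|^2-\|r\|^2\ge L^3T.\tag{9}$$
The first inequality holds because $\xi\in F_K$. The second follows from (b) if $\|r+\xi\|>L^3\sqrt T$. Otherwise, deleting $K$ gives a local fit by (7), and the inequality follows from near-optimality.

If $K$ were separated from $B$, then $r+\xi$ would lie in $F_U$ for a set $U$ separated from $K$, with $|U|\le2s$. By (3), $\|r+\xi\|\le2\|r\|$. Lemma 3(i) would then give $\|P_K(r+\xi)\|\le2L^{-2}\sqrt T$, contradicting (9). Hence $K\subseteq N_s(B)$, and (a) holds.

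*Admissible fits lie in the support of $\nu_T$.* Let $K$ be connected, with $|K|\le s$, and separated from $O\cup\operatorname{supp}\hat\omega$. The $4T$-accuracy of $\hat\omega$ and Lemma 3(i) give
$$\|P_K\Pi(z-f(\hat\omega))\|\le(2sL^{-2}+1/5)\sqrt T<\sqrt T .$$
So all active indices lie in $N_{2s}(O)$. It follows that $\Omega\subseteq N_{4s}(O)$ and that every component of $\Omega$ meets $O$.

A region therefore contains at most $s$ components of $\Omega$, and an admissible fit has $|\omega_B|\le s^2$. Moreover, $r_B(\omega)$ is $r_B(\hat\omega)$ plus at most $s$ differences from step 4. Applying (7) to each term gives $\|u_B\|\le2(s+1)L^3\le\Delta$.

*Fits in $\mathcal G_T$ are admissible.* Let $\omega,r,K,\xi$ be as in the first part. If $K$ is not separated from $\operatorname{supp}\hat\omega$, then $K\subseteq\Omega$.

Otherwise, put $h=f(\hat\omega_B)-f(\omega_B)+\xi$. This vector lies in $F_U$ for a set $U$ separated from $K$, with $|U|\le2s$. The vector $h-\xi=r-r_B(\hat\omega)$ has norm at most $3L^2\sqrt T$. So (3) and Lemma 3(i) give $\|P_Kh\|\le5L^{-2}\sqrt T$.

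For $t\in K$ we have $B\sim t$, and $K$ is separated from all other regions. Using $r_B(\hat\omega)=r+\xi-h$, inequality (9), and (c) for $\hat\omega$, we obtain
$$\|P_K\Pi(z-f(\hat\omega))\|\ge\big(L^{3/2}-5L^{-2}-2sL^{-2}-\tfrac15\big)\sqrt T\ge\sqrt T .$$
So $K$ is active, and again $K\subseteq\Omega$.

The size condition in step 4 follows from $|\omega_B|\le s$. The distance condition follows from (3) and $\|f(\omega_B)-f(\hat\omega_B)\|\le3L^2\sqrt T$. $\square$

### 3.5 Upper and lower bounds

**Theorem 9.** *Let $n\ge n_0$ and $a\in[(\ln n)^{-1/4},1]$. Let $d$, $\Phi$ and $c$ be arbitrary, with $V=V_{1-\beta}<\infty$. There is a deterministic $v$, with $\Phi^\top v=c$ and $\|v\|^2\le V/(1-\beta)$, such that under A1 and A2, for every $\theta^*$,*
$$\mathbb P\Big(\Big|\hat\vartheta-\vartheta^*-\sum_{t\notin O}v_tw_t\Big|>\frac{\sigma\sqrt V}{\Delta^2}\Big)\le\eta^{1/5}.$$
*In particular, for all $\lambda>0$,*
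$$\mathbb P\Big(|\hat\vartheta-\vartheta^*|>(\lambda+\Delta^{-2})\,\sigma\sqrt{V_{1-\beta}}\Big)\le2e^{-(1-\beta)\lambda^2/2}+\eta^{1/5}.$$

*Proof.* Take $\sigma=1$. By Lemma 4, condition (6) fails with probability at most $C_0L\eta^{1/4}+2ne^{-L^2/2}$. Assume that it holds.

By Lemma 6, the fit entering the first temperature $T$ is $4T$-accurate. Whenever the entering fit is $4T$-accurate, Lemma 8 shows that step 5 samples from $\nu_T$ conditioned on a set containing $\mathcal G_T$. Given the noises and the earlier draws, the new fit then lies outside $\mathcal G_T$ with probability at most $\nu_T(\mathcal G_T^c)$. If it lies in $\mathcal G_T$, it is $T$-accurate, and the induction continues.

There are at most $7L$ temperatures. By Lemma 7, the last fit satisfies (8) with $T=\Delta^{16}$, except with probability $7Ln^{-2}$. The total failure probability is at most $\eta^{1/5}$.

Put $v=\Pi_0A^{1/2}x/\kappa$, so that $v_t=\langle x,b_t\rangle/\kappa$. Then $v\in\mathcal V$ and $\langle v,x_0\rangle=1$, hence $\Phi^\top v=c$. By Lemma 2, $\|v\|^2\le\kappa^{-2}\le V/(1-\beta)$. Finally,
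$$\hat\vartheta-\vartheta^*=\sum_{t\notin O}v_tw_t+\frac1\kappa\Big\langle x,\sum_Br_B\Big\rangle .$$
By (8), the last term is at most $L\Delta^{-6}/\kappa\le\sqrt V/\Delta^2$ in absolute value. Given $O$, the first term is subgaussian with variance proxy $\|v\|^2$. $\square$

The value of $\sigma$ supplied to the algorithm affects only the remainder. Overestimating it by a factor up to $\Delta$ therefore leaves the leading term unchanged.

The converse compares the outliers with deletions at the same rate.

**Theorem 10.** *For all $n$, $\Phi$, $c$, every possibly randomized estimator $\tilde\vartheta$, and every $\varepsilon>0$,*
$$\sup\ \mathbb P(|\tilde\vartheta-\vartheta^*|>\varepsilon)\ \ge\ \mathbb P\Big(\sigma\sqrt{V(I_{1-\eta})}\,|\mathcal N|>\varepsilon\Big).$$
*The supremum is over $\theta^*$ and all noises satisfying A1 and A2, and $\mathcal N$ is an independent standard normal variable.*

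*Proof.* Take $G_t=\mathcal N(0,\sigma^2)$ and $H_t=\mathcal N(0,M^2)$. Draw $\theta^*$ from $\mathcal N(0,M^2I)$, and reveal $O$ to the estimator. The posterior of $\vartheta^*$ is Gaussian with variance
$$\min_v\Big\{\sigma^2\sum_{t\notin O}v_t^2+M^2\sum_{t\in O}v_t^2+M^2\|\Phi^\top v-c\|^2\Big\}.$$
As $M\to\infty$, this increases to $\sigma^2V(O^c)$. Among intervals of length $2\varepsilon$, the one centered at the mean has the largest Gaussian mass. Averaging over $O$ and letting $M\to\infty$ proves the claim. $\square$

**Corollary 11.** *For any sequence of problems $(\Phi_n,c_n)$ and any $\varepsilon_n>0$, the following are equivalent.*

1. *For every fixed $a\in(0,1]$, some estimator has error $O_{\mathbb P}(\sigma\varepsilon_n)$, uniformly over $\theta^*$ and the noises satisfying A1 and A2 with $\eta=n^{-a}$.*
2. *For every fixed $b\in(0,1]$, we have $V(I_{1-n^{-b}})=O_{\mathbb P}(\varepsilon_n^2)$.*

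*Proof.* Theorem 10 with $a=b$ shows that the first statement implies the second. For the converse, use the second statement with $b=a^3/10^8$ and apply Theorem 9. $\square$

**Corollary 12.** *Assume A1, and let $\mathbb E|w_t|^r\le\sigma_0^r$ for all $t$ and some fixed $r>0$. Then, with $a=(\ln n)^{-1/4}$, the bound*
$$|\hat\vartheta-\vartheta^*|\le n^{o(1)}\sigma_0\sqrt{V_{1-\beta}}$$
*holds with probability $1-o(1)$, uniformly over $d$, $\Phi$, $c$ and $\theta^*$.*

*Proof.* Let $\sigma=\sigma_0\eta^{-1/r}=\sigma_0n^{o(1)}$. By Markov's inequality, A2 holds with $G_t$ equal to the law of $w_t$ given $|w_t|\le\sigma$. Apply Theorem 9 with $\lambda=L$. $\square$

This covers Cauchy noises, for example. The last result carries the geometric bound of Szentpéteri and Csáji (2023) over to the present setting.

**Corollary 13.** *Under A1, Batch-SPS has coverage exactly $p$. If A2 also holds and $n\ge n_0$, then for all $\varepsilon,\bar V>0$,*
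$$\begin{aligned}\mathbb P\Big(\sup_{\vartheta\in\mathcal C_p}|\vartheta-\vartheta^*|>\varepsilon+\frac{\sigma\sqrt{\bar V}}{\Delta^2}\Big)\le{}&\frac{4(m-1)}q\Big(\frac12+\frac12\exp\Big(-\frac{(1-\beta)\varepsilon^2}{2\sigma^2\bar V}\Big)\Big)^k\\&+k\eta^{1/5}+2k\,\mathbb P\big(V(I_{(1-\beta)/k})>\bar V\big).\end{aligned}$$

*Proof.* The coverage follows from Theorem 1.

By Markov's inequality, the value of $V_{1-\beta}$ for a given batch exceeds $\bar V$ with probability at most $2\,\mathbb P(V(I_{(1-\beta)/k})>\bar V)$. Condition on batches for which this never happens. By Theorem 9, the errors $\hat\vartheta_j-\vartheta^*$ are independent subgaussian terms with variance proxy $\bar\sigma^2=\sigma^2\bar V/(1-\beta)$, plus remainders. Except with probability $k\eta^{1/5}$, all remainders are at most $\sigma\sqrt{\bar V}/\Delta^2$ in absolute value.

Fix $i$, and suppose that both signs occur among the $\alpha_{i,j}$. Factoring $S_0^2-S_i^2$ shows that $S_0^2(\vartheta)\le S_i^2(\vartheta)$ exactly when $\vartheta$ lies between the averages of $\hat\vartheta_j$ over the two sign classes.

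Call $i$ bad if a sign class is empty, or if the average of the subgaussian terms over a class exceeds $\varepsilon$ in absolute value. Each class size $N$ is binomial with parameters $k$ and $1/2$. So $i$ is bad with probability at most
$$4\,\mathbb Ee^{-N\varepsilon^2/(2\bar\sigma^2)}=4\big(\tfrac12+\tfrac12e^{-\varepsilon^2/(2\bar\sigma^2)}\big)^k .$$
When the remainders are small, a point of $\mathcal C_p$ beyond the stated distance requires at least $q$ bad indices. Markov's inequality completes the proof. $\square$

## 4. Illustrative examples

The constant $n_0$ is too large for simulations to be informative, so we give two analytic examples.

### 4.1 Relative measurements on a network

Let each observation measure the difference of two node values along an edge, and let $\vartheta^*$ be the difference between two given nodes. Then $V(I)$ is their effective resistance in the subnetwork $I$. Theorem 9 bounds the error on every network by the effective resistance after a fraction $\beta$ of the edges is removed at random.

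Classical robust estimators lack this property. Join the two nodes by one edge and by two disjoint paths of $h=(n-1)/2$ edges each, and fix $a<1$. The direct edge gives $V_{1-\beta}\le1$. An M-estimator with an even convex loss $\varrho$ of bounded slope, such as Huber's, minimizes
$$\varrho(y_1-\vartheta)+\sum_{i=1}^2h\,\varrho\big((Y_i-\vartheta)/h\big),$$
where $Y_i$ is the sum of the observations along path $i$.

Both paths contain outliers with probability tending to one. For $H_t=\mathcal N(0,M^2)$ and $M\to\infty$, the two sums diverge in the same direction with probability close to $1/2$. Their combined slope exceeds that of the direct edge, so the M-estimate diverges as well.

### 4.2 The two rates cannot be equal

Measure each of $d=\lfloor1/\eta\rfloor$ parameters twice, let the remaining regressors be zero, and let $\vartheta^*$ be the sum of the parameters. Deletions at rate $\sqrt\eta/2$ destroy some pair with probability at most $1/4$. Hence $V_{1-\sqrt\eta/2}\le d$.

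Now let the regular noises vanish and let the outliers be $\pm M$. With probability bounded away from zero, the $2d$ observations contain exactly one outlier. An outlier $+M$ in the first measurement of $\theta_i$ produces the same data as an outlier $-M$ in the second measurement of $\theta_i+M$.

Averaging over a large box in $M\mathbb Z^d$ shows that every estimator errs by at least $M/2$ with probability bounded away from zero. So Theorem 9 would be false with $\beta\le\sqrt\eta/2$.

## 5. Conclusions

For a scalar feature of a linear system, robustness to sparse symmetric outliers is determined by how the LS variance responds to random deletions. This holds for all regressors and all dimensions, and it leads to exact SPS intervals with size bounds that need no moments.

Three questions are not settled here. The proof allows outlier fractions up to $\exp(-(\ln n)^{3/4})$, but not a small constant fraction. The best deletion rate lies between a multiple of $\sqrt\eta$ and our $\beta$. We also do not know whether the same accuracy can be attained in polynomial time.
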